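# Closed-Loop Sample Complexity of Stochastic MPC with Offline Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Stochastic Model Predictive Control uses the same scenarios at every time step, the state comes to depend on them. We determine, up to absolute constants and at fixed confidence, how many scenarios the online program needs in the worst case so that an individual chance constraint of level $\varepsilon$ holds up to time $k$. For linear plants with $n$ states and $m\le n$ inputs, with $n,k\ge24$ and $\varepsilon\le1/8$, the offline sampling scheme of Lorenzen, Dabbene, Tempo and Allgöwer needs order $\min\{km,n\}\ln(1/\varepsilon)/\varepsilon$. In short runs, the logarithm is caused by the constraint that ensures recursive feasibility. If this constraint is computed from a larger offline pool, the order becomes $\min\{km,n\ln(1/\varepsilon)\}/\varepsilon$. No fixed selection of scenarios from the support, made before the initial state is drawn, does better. Redrawing the scenarios from the pool at each step gives order $m/\varepsilon$ and preserves robust recursive feasibility.

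## 1 Introduction

Sampling is a standard way to handle chance constraints in Stochastic Model Predictive Control (SMPC). If fresh scenarios are drawn at every step, the scenario approach [2] applies, and about $m/\varepsilon$ of them control the one-step violation probability [3]. Lorenzen, Dabbene, Tempo and Allgöwer [1] draw the scenarios once, which allows them to enforce recursive feasibility through an invariant set. They observe that the state then depends on the scenarios, so that the scenario bounds no longer apply. They therefore require *every* feasible point to satisfy the chance constraint, which takes $O((n+m)\ln(1/\varepsilon)/\varepsilon)$ samples. Later offline methods, such as probabilistic scaling [4], also certify a whole set.

For set inclusion, this order is optimal by the lower bounds on $\varepsilon$-nets of Pach and Tardos [9] and Kupavskii, Mustafa and Pach [10]. These bounds show that a bad feasible point exists. They do not show that a linear plant, driven by a convex program and started independently of the scenarios, ever reaches one. In the other direction, compression arguments give upper bounds for cascades of programs that share their samples [5,6]; see also [7,8]. They do not cover a constraint computed from the entire sample, such as the invariant set of [1].

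This leaves a natural question: *can the closed loop find the gaps in its own sample, and how soon?*

The main contribution of this paper is a worst-case answer with matching bounds (Theorem 3). The loop can learn about one scenario per input and time step, until it has exhausted the bound of [1]. This happens for stable single-input plants, for every horizon $T\ge2$, and however the scenarios are selected from the support. Moreover, the invariant set can reveal a gap within a few steps, although it only shrinks the feasible set. We give two modifications of [1]. The first avoids the effect of the invariant set, and the second avoids both effects.

The upper bounds combine known arguments, and the new work lies in the lower bounds. One of these turns the construction of [9] into a sequential search carried out by the controller. Related ideas are the attacks on reused samples in adaptive data analysis [11] and the representation of piecewise affine maps by parametric programs [12].

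Section 2 recalls the control scheme. Section 3 states and proves the bounds, and Section 4 concludes. The plants used in the lower bounds are built in the appendices.

**Notation.** $[A]_j$ and $[a]_j$ are the $j$-th row and entry, and $\mathbf 1$ is the vector of ones. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

## 2 Problem Setup and Preliminary Results

Consider
$$x_{t+1}=A(q_t)x_t+B(q_t)u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m .$$
The rows of $H_xx\le\mathbf 1$ are individual chance constraints for $t\ge1$. The hard constraint $H_uu\le\mathbf 1$ defines a bounded set. The initial state may be random and is independent of the disturbances and scenarios. We adopt the standing assumptions of [1].

**Assumption 1 (Uncertainty).** The $q_t$ are iid, and all possible pairs $(A(q),B(q))$ lie in a known polytope $\bar{\mathbb G}$.

**Assumption 2 (Terminal Set).** A polyhedron $\mathbb X_T=\{x\mid H_Tx\le\mathbf 1\}$ is robustly invariant under $u=Kx$, and the constraints hold along the resulting trajectories. With $A_{cl}=A+BK$, the weights $Q,R,P\succ0$ satisfy
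$$Q+K^\top RK+\mathbb E[A_{cl}^\top PA_{cl}]\preceq P.$$

### 2.1 Offline Sampling-based SMPC Algorithm

Fix a horizon $T\ge2$. The predicted inputs are $u_{l|t}=Kx_{l|t}+v_l$, and the cost
$$J_T(x_t,\mathbf v)=\mathbb E\Big\{\sum_{l<T}\big(\|x_{l|t}\|_Q^2+\|u_{l|t}\|_R^2\big)+\|x_{T|t}\|_P^2\Big\}$$
is strictly convex in $\mathbf v=(v_0,\dots,v_{T-1})$. Each state constraint for $1\le l<T$, each predicted input constraint and each terminal constraint is imposed on its own nonempty set of scenarios. These sets are drawn independently and offline.

The closed-loop guarantee for a row of $H_x$ rests on its scenarios for $l=1$. We single out the first row and denote these scenarios by $\mathbb S$. With $z=(x,u)$ and $a(q)=[H_x]_1[A(q)\ \ B(q)]$, they impose
$$a(q)z\le1,\qquad q\in\mathbb S. \tag{1}$$
All other scenarios are called *auxiliary*. Let $\mathbb D(\mathbb S)$ be the set of pairs $(x,\mathbf v)$ satisfying (1) and the auxiliary constraints.

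For a set $\mathbb W\supseteq\mathbb S$, let $\mathbb C^\infty$ be the maximal robust control invariant set for $\mathbb D(\mathbb W)$. This is the largest set in which every $x$ admits a $\mathbf v$ with $(x,\mathbf v)\in\mathbb D(\mathbb W)$ and
$$Ax+B(Kx+v_0)\in\mathbb C^\infty\quad\text{for all }(A,B)\in\bar{\mathbb G}. \tag{2}$$
It is closed and convex. We call (2), the first-step constraint of [1], the *invariance constraint*. The controller solves
$$\min_{\mathbf v}J_T(x_t,\mathbf v)\quad\text{subject to }(x_t,\mathbf v)\in\mathbb D(\mathbb S)\text{ and (2)} \tag{3}$$
and applies the first input. Since $\mathbb D(\mathbb W)\subseteq\mathbb D(\mathbb S)$, program (3) is robustly recursively feasible on $\mathbb C^\infty$. The algorithm of [1] is the case $\mathbb W=\mathbb S$.

Define the *risk*
$$V_t=\mathbb P\{[H_x]_1x_{t+1}>1\mid\text{offline draws},x_0,\dots,x_t\},$$
with $V_t=0$ if $x_0\notin\mathbb C^\infty$. The design requirement is
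$$\mathbb P\{V_t\le\varepsilon\text{ for }t=0,\dots,k\}\ge1-\delta. \tag{4}$$

We use two known results.

**Proposition 1.** Let $a$ be a random row in $\mathbb R^{1\times d}$ and $V(z)=\mathbb P\{az>1\}$. Let $\hat V(z)$ be the corresponding frequency among $N$ iid copies of $a$, and let $\varepsilon,\delta\in(0,1)$.

(a) [1, Section 3.1] If $N\ge\tilde N(d,\varepsilon,\delta):=\frac5\varepsilon\big(\ln\frac4\delta+d\ln\frac{40}\varepsilon\big)$, then with probability at least $1-\delta$, every $z$ with $\hat V(z)=0$ has $V(z)\le\varepsilon$.

(b) [13] If $N\ge d$ and $\eta>0$, then $V-\hat V\le\eta\sqrt V$ holds for all $z$, except with probability at most $4(2eN/d)^de^{-\eta^2N/4}$.

Part (b) uses that the sets $\{a\mid az>1\}$ have VC dimension at most $d$ [1, Appendix A].

## 3 Reuse of Offline Scenarios in Closed Loop

We first illustrate how feedback can search a sample. We then state the main result and prove its upper and lower bounds.

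**Example 2.** Take the constraint $[\cos\alpha\ \ \sin\alpha]u\le1$ with $\alpha$ uniform, as in the example of [1], and suppose that the sampled polygon is bounded. A gap of length $g$ between consecutive sampled angles produces a vertex. It points to the middle of the gap and has violation probability $g/2\pi$.

Let $u_{t+1}$ be the vertex that is extreme in the direction of $u_t$ rotated by $\pi\varepsilon$. Ignoring ties, a vertex is a fixed point exactly if $g/2>\pi\varepsilon$, that is, if it violates the chance constraint. From any other vertex the iteration advances, and it cannot jump over a violating gap. Hence it ends at a violating vertex whenever one exists.

### 3.1 Three Designs and Their Sample Complexity

We compare three ways to obtain the $N$ rows in (1).

- **Design A**, from [1]. Draw $N$ iid scenarios and use them as both $\mathbb S$ and $\mathbb W$.
- **Design B.** Draw a pool $\mathbb W$ of
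$$N_p=\Big\lceil\tfrac{16}\varepsilon\big((n+m)\ln\tfrac{32}\varepsilon+\ln\tfrac8\delta\big)\Big\rceil$$
iid scenarios. Form $\mathbb S$ once, offline, by $N$ uniform draws with replacement from the pool.
- **Design C.** Proceed as in B, but redraw $\mathbb S$ from the pool at every time step.

All three are robustly recursively feasible. Fix $\delta=1/4$. Let $N_{\rm A},N_{\rm B},N_{\rm C}$ be the least $N$ for which the respective design satisfies (4) on every instance with the given $n,m,T$. An instance comprises the data of Section 2, including the law of $x_0$ and the numbers of auxiliary scenarios.

**Theorem 3.** For $T\ge2$, $1\le m\le n$, $n,k\ge24$ and $0<\varepsilon\le1/8$,
$$N_{\rm A}\asymp\frac{\min\{km,\,n\}\ln(1/\varepsilon)}\varepsilon,\qquad
N_{\rm B}\asymp\frac{\min\{km,\,n\ln(1/\varepsilon)\}}\varepsilon,\qquad
N_{\rm C}\asymp\frac m\varepsilon .$$
The lower bound for B holds for every fixed choice of $\mathbb S\subseteq\mathbb W\subseteq\operatorname{supp}(q)$, even one made with full knowledge of the instance.

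In particular, the order of the bound in [1] is necessary for single-input plants once $k\ge n\ln(1/\varepsilon)$. In the worst case, neither scenario selection nor removal of redundant rows improves it. For $km\le n$, Design B saves a factor of order $\ln(1/\varepsilon)$ over Design A.

**Remark.** Designs B and C reduce the number of rows (1) in the online program. They need not reduce the number of offline samples or the complexity of (2).

### 3.2 Sufficient Numbers of Scenarios

**Proposition 4.** Let $\varepsilon,\delta\in(0,1)$ and $\ell=(k+1)m$. Requirement (4) holds

(a) for Design A if $N\ge\min\{\tilde N(n+m,\varepsilon,\delta),\ \tilde N(\ell+1,\varepsilon,\frac\delta{k+1})\}$;

(b) for Design B if $N\ge\min\{\tilde N(n+m,\frac\varepsilon4,\frac\delta2),\ 2\ell+\frac8\varepsilon(\ell\ln4+\ln\frac2\delta)\}$;

(c) for Design C, even with $k=\infty$, if $N\ge4m/\varepsilon$.

*Proof.* (a) The first bound is Proposition 1(a). For the second, condition on $x_0,q_0,\dots,q_{k-1}$. Then $z_t$ is a fixed affine function of $u_0,\dots,u_t$. It therefore lies in a subspace of dimension at most $\ell+1$ that does not depend on $\mathbb S$. Apply Proposition 1(a) in each of these $k+1$ subspaces.

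For (b) and (c), let $\hat V$ be the violation frequency in the pool and $d=n+m$. We have
$$d\ln(2eN_p/d)\le\varepsilon N_p/16+d\ln(32/\varepsilon).$$
Proposition 1(b) with $\eta^2=\varepsilon/2$ thus gives $V\le2\hat V+\varepsilon/2$ everywhere, with probability at least $1-\delta/2$. Fix such a pool, the auxiliary scenarios and $x_0\in\mathbb C^\infty$. Constraint (2) is now fixed, and (3) is feasible for every subset of the pool.

At each state, at most $m$ rows of (1) determine the solution. To see this, consider the convex set of first inputs that achieve less than the optimal cost when (1) is dropped. It misses the intersection of the half-spaces (1), which is nonempty. By Helly's theorem, it misses the intersection of at most $m$ of them. These rows give the same optimal value and, by strict convexity, the same minimizer.

(c) We argue as in [3]. Among $N+1$ exchangeable draws, at most $m$ are violated by the solution computed without them. So at every state, the mean of $\hat V(z_t)$ over the fresh draw is at most $m/(N+1)\le\varepsilon/4$. Hence $V_t\le\varepsilon$.

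(b) It suffices to show that $\max_{t\le k}\hat V(z_t)\le\varepsilon/4$ with probability at least $1-\delta/2$. The first bound follows from Proposition 1(a), applied to the uniform law on the pool.

For the second we use the block argument of [7]. Condition on the disturbances and form $2\ell$ disjoint blocks of $\lfloor N/2\ell\rfloor$ draws. At most $\ell$ draws determine $z_0,\dots,z_k$, so some $\ell$ blocks can be deleted without changing the trajectory. This trajectory satisfies all deleted rows. For each fixed choice of blocks, the trajectory computed without them is independent of them. The failure probability is therefore at most
$$\binom{2\ell}{\ell}(1-\varepsilon/4)^{\ell\lfloor N/2\ell\rfloor}\le4^\ell e^{-\varepsilon(N/2-\ell)/4}\le\delta/2.\qquad\square$$

### 3.3 Necessary Numbers of Scenarios

We will use the following elementary fact:
$$F\in[0,1],\quad\mathbb EF\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\{F>\tfrac14\}\ge\tfrac13. \tag{5}$$

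**Proposition 5 (Arbitrary Fixed Scenarios).** Let $m,b\ge1$, $1\le L\le\Lambda$ and $T\ge2$ be integers, and put $k^*=10b(L+1)+4$. There is an instance with $m$ inputs and $m(10b+5)+9$ states such that
$$\mathbb P\{V_{k^*}>2^{-\Lambda-2}\}\ge1/3$$
for all $\mathbb S\subseteq\mathbb W\subseteq\operatorname{supp}(q)$ with $|\mathbb S|\le mbL2^{\Lambda-2}$ and all auxiliary scenarios. The probability is over $x_0$. Apart from the first row, the instance has at most $3m(k^*+1)$ state constraints, all free of uncertainty.

*Proof.* Take $b$ copies of the cube $\{0,1\}^\Lambda$ for each input. The disturbance selects uniformly one of the $mbL2^\Lambda$ directed edges whose direction is at most $L$. Pair each edge with its reverse, and call the pair *clean* if neither edge occurs in $\mathbb S$.

In each cube, start a walk at a uniformly random vertex. At step $j=1,\dots,L$, move in direction $j$ if the pair at the current vertex is clean, and otherwise stay. Appendix B constructs an instance in which $x_0$ encodes the starting vertices, and $[H_x]_1x_{k^*+1}>1$ exactly when $q_{k^*}$ selects a traversed edge.

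Step $j$ swaps the endpoints of the clean pairs in direction $j$. It is a bijection of the cube, so each walk remains uniformly distributed. Each clean pair is therefore crossed with probability $2^{1-\Lambda}$. Of the $mbL2^{\Lambda-1}$ pairs, at least half are clean. The total number of moves thus has mean at least $mbL/2$, and it never exceeds $mbL$. Dividing it by $mbL$ gives $2^\Lambda V_{k^*}$, and (5) applies. $\square$

This search needs order $L$ steps per cube. The next result shows that the invariance constraint can supply the same logarithmic factor in a constant number of steps.

**Proposition 6 (Effect of the Invariance Constraint).** Let $m,b\ge1$ and $M,T\ge2$ be integers. There is an instance with $m$ inputs, $4mb+9$ states, a single chance constraint, box input constraints and deterministic $x_0$, for which Design A with $N\le\frac12mbM\ln M$ gives
$$\mathbb P\{V_{4b}>1/(4M)\}\ge0.3 .$$

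*Proof.* The disturbance selects uniformly one of $mbM$ labels, arranged in $mb$ groups of size $M$. Appendix C constructs an instance and an event of probability at least $0.9$ that is independent of $\mathbb S$. On this event, every group with a label missing from $\mathbb S$ has a label that causes a violation if selected by $q_{4b}$. Thus $V_{4b}\ge F/M$, where $F$ is the fraction of such groups.

The number $Z$ of missing labels in a group satisfies $\mathbb EZ\ge Me^{-2N/(mbM)}\ge1$. The events that two labels are missing are negatively correlated, so $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Hence
$$\mathbb EF=\mathbb P\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/2,$$
and (5) applies. $\square$

*Proof of Theorem 3.* The upper bounds follow from Proposition 4. For the lower bounds, put
$$n'=\lfloor n/24\rfloor,\qquad k'=\lfloor k/24\rfloor,\qquad m'=\min\{m,n'\}\ge m/48.$$
We use instances with $m'$ inputs, padded with states that are reset to zero and inputs that have no effect.

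For A, take $M=\lfloor1/(4\varepsilon)\rfloor$ and $b=\lfloor\min\{n'/m',k'\}\rfloor$ in Proposition 6. Then $4m'b+9\le n$, $4b\le k$ and $m'b\ge\frac12\min\{n',k'm'\}$.

For B, take
$$\Lambda=\lfloor\log_2\tfrac1{4\varepsilon}\rfloor,\qquad L=\min\{\Lambda,k'\},\qquad b=\lfloor\min\{n'/m',k'/L\}\rfloor$$
in Proposition 5. There are at most $24m'b\le n$ states, and $k^*\le24bL\le k$. Moreover, $m'bL\ge\frac12\min\{n'\Lambda,k'm'\}$ and $2^\Lambda\ge1/(8\varepsilon)$.

For C, take a plant from Appendix A with $w=1$, no jumps, $Kx=2[\kappa]_1\mathbf 1$ and $\|u\|_\infty\le2$. Its next output is $2[\kappa]_1-[u]_i$ with probability $4\varepsilon/m'$ for each $i$, and zero otherwise. All states with $0\le[\kappa]_1\le1$ lie in $\mathbb X_T$. At time zero, $[u_0]_i=1$ if row $i$ is drawn, and $[u_0]_i=0$ otherwise. Thus $V_0/(4\varepsilon)$ lies in $[0,1]$ and has mean at least $1-4\varepsilon N/m'$. By (5), requirement (4) fails for $N\le m'/(8\varepsilon)$. $\square$

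## 4 Conclusions and Future Work

In the worst case, the gap between online and offline sampling identified in [1] is present in the closed loop itself. Feedback can search any fixed set of scenarios, and an invariant set computed from the same iid scenarios can shorten the search. Subsampling an offline pool once removes the second effect. Subsampling it at every step removes both.

The plants in the lower bounds are artificial and have widely varying coefficients. It remains open whether conditioning assumptions give better bounds. We have treated constraints imposed at each time step, and have not studied time averages or closed-loop stability under Designs B and C.

## Appendix A. Clocked Plants

Fix an integer $D\ge2$. For a *node* $p\in\mathbb Z_D$, let $\theta_p=2\pi p/D$ and
$$\chi(p)=(1,\cos\theta_p,\sin\theta_p,\dots,\cos3\theta_p,\sin3\theta_p)\in\mathbb R^7 .$$
Let $\Theta$ be the block rotation with $\Theta\chi(p)=\chi(p+1)$.

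A *clocked plant* has state $x=(\kappa,h_1,\dots,h_w,y,y')$ of dimension $mw+9$. Here $\kappa\in\mathbb R^7$ is a clock started at $\chi(0)$, and the $h_j\in\mathbb R^m$ store past inputs. The disturbance has finite support and decides whether a step is regular or a jump:
$$\begin{aligned}
\text{regular:}\quad&\kappa^+=\tfrac12\Theta\kappa,&&h^+=(u,h_1,\dots,h_{w-1}),\\
\text{jump:}\quad&\kappa^+=\tfrac12\Theta^J\kappa,&&h^+=(u,0,\dots,0),
\end{aligned}$$
where $J$ is a fixed integer. Thus $\kappa_t=2^{-t}\chi(p_t)$ for a node $p_t$. With $\zeta=(\kappa,h,u)$, the outputs are $y^+=c(q)\zeta$ and $y'^+=c'(q)\zeta$. We set $[H_x]_1x=y$ and $Kx=\pm U[\kappa]_1\mathbf 1$ for some $U>0$. The plant is robustly exponentially stable.

**Lemma 7 (Gates).** Given values at up to three nodes and $\Gamma>0$, there is a row $g$ such that $g\chi(p)$ takes these values and is at most $-\Gamma$ at every other node.

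*Proof.* Interpolate by a trigonometric polynomial of degree one. Then subtract a large multiple of $\prod_i(1-\cos(\theta_p-\theta_{p_i}))$, where the $p_i$ are the given nodes. $\square$

**Lemma 8.** For any $c(q)$ and any constraint matrices, one can choose $c',Q,R,P$ so that the following hold.

(a) Assumptions 1 and 2 are satisfied. Here $\bar{\mathbb G}$ is the convex hull of the possible system matrices, and $\mathbb X_T$ is the set of states from which $u=Kx$ meets all constraints for all disturbances.

(b) $\mathbb X_T\subseteq\mathbb C^\infty$ for any scenarios.

(c) The predicted inputs are deterministic, and $J_T=\text{const}+\sum_l\lambda_l\|u_{l|t}\|^2$ with $2\le\lambda_l\le2+2w$. Without jumps, all $\lambda_l$ are equal.

*Proof.* Choose $\mu$ with $\mu I\succ\mathbb E[c^\top c]$. Let an independent component of $q$ select $c'$ uniformly among the suitably scaled rows of $(\mu I-\mathbb E[c^\top c])^{1/2}$, so that $\mathbb E[c^\top c+c'^\top c']=\mu I$.

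Take $R=I$. Let $Q$ and $P$ be diagonal, both with weight $1/\mu$ on $y,y'$. All other weights of $Q$ are one. Give $P$ the weight $2(w-j+1)$ on $h_j$ and a weight $P_\kappa$ on $\kappa$.

The expected cost of the next outputs is $\|\zeta\|^2$. The matrix inequality in Assumption 2 therefore holds once $\frac34P_\kappa\ge2+(2+2w)mU^2$. The cost has no cross terms, and $[\kappa]_1$ is deterministic. An input is charged weight $2$ when applied and total weight $2w$ while stored, or less if a jump erases it. This gives (c).

The set $\mathbb X_T$ is convex and robustly invariant by definition. The products $2^tA_{cl}(q_{t-1})\cdots A_{cl}(q_0)$ take only finitely many values, because $\Theta^D=I$ and the memory is finite. So $\mathbb X_T$ is defined by inequalities $2^{-t}rx\le1$ with $r$ in a finite set. Only the least $t$ for each $r$ matters, which proves (a). Finally, $\mathbf v=0$ satisfies all sampled constraints on $\mathbb X_T$, which gives (b). $\square$

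## Appendix B. The Instance of Proposition 5

We use a clocked plant without jumps, with $w=10b+5$, $D=k^*+T+1$, $Kx=U[\kappa]_1\mathbf 1$ and $\|u\|_\infty\le U$. Every constraint involves one input channel only. We describe one channel, with cubes $\beta=1,\dots,b$.

**Edges as rectangles.** The dyadic rectangles and their lifting to half-spaces are adapted from [9]. For a walk from $\alpha$ to $\omega$, put
$$X=\sum_{r\le\Lambda}\alpha_r2^{r-1},\qquad Y_j=\sum_{r<j}\omega_r2^{L-r}\quad(1\le j\le L+1).$$
Let $e$ be the edge leaving a vertex $\nu$ in direction $j$. Before step $j$, the walk is at an endpoint of $e$ exactly if $\alpha_r=\nu_r$ for $r>j$ and $\omega_r=\nu_r$ for $r<j$. These conditions fix leading binary digits, so they say that $(X,Y_j)$ lies in an integer rectangle $\mathcal R'_e$. The walk traverses $e$ exactly if also $\alpha_j=\nu_j\ne\omega_j$. This says that $(X,Y_{L+1})$ lies in an integer rectangle $\mathcal R_e$.

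For $\mathcal R=[\underline X,\overline X]\times[\underline Y,\overline Y]$, define the linear form
$$\psi_{\mathcal R}(s)=6^{-\overline X}s_1+6^{\underline X}s_2+6^{-\overline Y}s_3+6^{\underline Y}s_4 .$$
At $s=(6^X,6^{-X},6^Y,6^{-Y})$ with integers $X,Y$, it is at most $4$ if $(X,Y)\in\mathcal R$ and at least $6$ otherwise. On $[0,2^\Lambda)^2$ it lies between $0$ and $G-1$, where $G=6^{2^{\Lambda+1}}$.

**A program for the walks.** An *instruction* at time $t$ is an affine form $f_0+\sum_{r=1}^{w-1}f_r\xi_{t-r}$ in earlier values. Executing a program means setting $\xi_t$ to the maximum of the instructions at time $t$. Every time $0\le t\le k^*$ has the instruction $0$.

Divide time into frames of ten slots. Frame $(j,\beta)$, for $1\le j\le L+1$, starts at time $10((j-1)b+\beta-1)$. Write $s_1,\dots,s_{10}$ for its values and $s'_1,\dots,s'_{10}$ for those of frame $(j-1,\beta)$. The frames $(0,\beta)$ lie at negative times and are the initial data
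$$\Big(6^X,\ 6^{-X},\ 1,\ 1,\ 0,\ 0,\ \textstyle\sum_{r\le L}\alpha_r2^{L-r},\ 0,\ 0,\ 0\Big).$$
Earlier values are zero. With $\gamma_j=6^{2^{L-j+1}}$, the further instructions are as follows.

| Slot | Instructions | Resulting value |
|---|---|---|
| 1 | $s_1'$ | $6^X$ |
| 2 | $s_2'$ | $6^{-X}$ |
| 3 | $s_3'$ and $\gamma_js_3'-G(1-s_{10}')$ | $6^{Y_j}$ |
| 4 | $s_4'/\gamma_j$ and $s_4'-s_{10}'$ | $6^{-Y_j}$ |
| 5 | see (6) | $0$ if the current pair is clean, else $\ge1$ |
| 6 | $1-s_5$ | $1$ if it is clean, else $0$ |
| 7 | $s_7'-2^{L-j+1}s_9'$ | $\sum_{r=j}^L\alpha_r2^{L-r}$ |
| 8 | $2^{L-j}-s_7$ | $0$ if $\alpha_j=1$, else $\ge1$ |
| 9 | $1-s_8$ | $\alpha_j$ |
| 10 | $s_9-s_6$ and $s_6-s_9$ | $\omega_j$ |

For $j=L+1$ only slots 1–4 are used. One last frame follows, whose first four values are zero and whose fifth slot is time $k^*$.

An edge $e$ of cube $\beta$ in direction $j$ contributes two *uncertain* instructions:
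$$5G-G\psi'-\psi\ \text{ at slot 5 of frame }(j,\beta),\qquad 5-G\psi'-\psi\ \text{ at time }k^*. \tag{6}$$
Here $\psi'$ is $\psi_{\mathcal R'_e}$ applied to slots 1–4 of the current frame. The term $\psi$ is $\psi_{\mathcal R_e}$ applied to the same slots $b+1-\beta$ frames earlier. The two instructions have the same linear part.

Execute the program with the uncertain instructions of the edges in $\mathbb S$. The first form in (6) is at least $1$ if $(X,Y_j)\in\mathcal R'_e$, and negative otherwise. The last column of the table then follows by induction.

At time $k^*$ we have $\psi'=0$, and $\psi$ reads frame $(L+1,\beta)$. So the second form is positive exactly for the traversed edges. None of these occurs in $\mathbb S$, and hence $\xi_{k^*}=0$.

**Instructions as constraints.** Encode values as $u_t=\rho^t(1+\xi_t)$, with $\rho>0$ chosen below. For negative $t$ this defines the initial memory. For an instruction $f$ at time $t$,
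$$\rho^t(f-\xi_t)=\sum_{r\ge1}f_r\rho^ru_{t-r}-u_t+\rho^t\Big(1+f_0-\sum_{r\ge1}f_r\Big).$$
By Lemma 7, there is a time-invariant row
$$\sum_{r\ge1}f_r\rho^rh_r-u+g\kappa \tag{7}$$
that equals $1+\rho^t(f-\xi_t)$ at time $t$ and is as negative as desired at the other times below $D$. A single such row represents both instructions in (6), and we take it as $c(q)$.

Each deterministic instruction gives a further row of $H_x$, since (7) is a linear function of the next state. There are at most $3(k^*+1)$ of these per channel.

**The controller executes the program.** Suppose it has done so before time $t\le k^*$. Relax (3) by keeping only the rows (7) at their designated times. The constraints become
$$\xi_s\ge F_s(\xi_{s-1},\xi_{s-2},\dots),\qquad t\le s\le\min\{t+T-2,k^*\}.$$
Each $F_s$ is a maximum of instructions. The function $F_t$ uses $\mathbb S$, and the later ones use auxiliary scenarios.

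Let $\hat\xi$ satisfy all these constraints with equality, and set any later inputs to zero. Only finitely many such candidates arise over all times, initial data and scenario sets.

Consider any feasible $\xi$, with slacks $\sigma_s\ge0$. Since the $F_s$ are Lipschitz, induction gives a constant $C\ge1$, depending only on the program, with
$$|\xi_s-\hat\xi_s-\sigma_s|\le C\sum_{t\le r<s}\sigma_r,\qquad 1\le1+\hat\xi_s\le C.$$
For $\rho^2\le1/(2C^2)$, convexity yields
$$\sum_s\rho^{2s}\big[(1+\xi_s)^2-(1+\hat\xi_s)^2\big]\ge2\sum_r\sigma_r\Big(\rho^{2r}-C^2\sum_{s>r}\rho^{2s}\Big)\ge0 .$$
By Lemma 8(c), the candidate solves the relaxed program. To make it feasible for (3), choose the constants in this order.

1. Decrease $\rho$ until $\sum_{r\ge1}|f_r|(2\rho)^r\le1/2$ for every instruction.
2. Choose the gates so that, along every candidate, all rows hold outside their designated times.
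3. Choose $U$ so that $g\chi(p)\le U/2$ for all gates and nodes, and $0\le u_s\le U2^{-s}$ for all initial and candidate inputs.

If the stored inputs satisfy the last bound, then $u=Kx=U2^{-s}$ makes every row (7) nonpositive and preserves the bound. All states along a candidate therefore lie in $\mathbb X_T\subseteq\mathbb C^\infty$. So the input, terminal and invariance constraints hold, and the candidate solves (3).

By induction, the loop executes the program up to time $k^*$. Finally, $y_{k^*+1}=1+\rho^{k^*}(5-\psi)$ exceeds one exactly for the traversed edges. $\square$

## Appendix C. The Instance of Proposition 6

The idea is that a run of rare jumps forces the input upward, until it reaches a label missing from $\mathbb S$. The invariance constraint demands a reserve against this run, and the size of the reserve identifies the label.

**The plant.** Use a clocked plant with
$$k^*=w=4b,\qquad J=k^*+T+2,\qquad D=(M+2)J,\qquad U=2^D(M^2+3).$$
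Set $Kx=-U[\kappa]_1\mathbf 1$, constrain each input to $[-U,1]$, and start with zero memory. Jumps occur with a small probability, independently of the label. Again we describe one channel, with labels $e=(\beta,s)$, where $1\le\beta\le b$ and $1\le s\le M$.

Define the affine function
$$\phi_e=1-2(s-1)^2-4(s-1)h_{4(b-\beta)+4}+2h_{4(b-\beta)+2},$$
and let $\phi_e^{\rm lin}$ be its linear part. Take $0<\eta\le1$ so small that $\eta|\phi_e^{\rm lin}|\le1$ whenever the stored inputs lie in $[-U,1]$. The row of label $e$ is
$$c(q)\zeta=h_1-u+\eta\phi_e^{\rm lin}+g_e\kappa .$$

Write $(t,s)$ for the node $t+sJ$, reached at time $t+s$ by $t$ regular steps followed by $s$ jumps. A jump erases $h_2,\dots,h_w$. Using Lemma 7, choose $g_e$ so that the constraint $c(q)\zeta\le1$ reads
$$\begin{aligned}
u&\ge h_1+\Delta_s&&\text{at }(4\beta-4,s)\text{ and }(4\beta-2,s),\\
u&\ge h_1+\eta\phi_e&&\text{at }(k^*,0).
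\end{aligned}\tag{8}$$
Here $\Delta_s=1$ at the first node and $\Delta_s=2s-1$ at the second, except that $\Delta_1=2$ at both. The prescribed values of $g_e\chi$ are at most $U$. At all other nodes require $g_e\chi\le-2^D(U+2)$, so that the row holds for all admissible inputs at times below $D$.

Call a node *free* if it appears in (8) for no label. The regular successor of every node in (8) is free.

If two consecutive inputs are given by $K$, then $h_1-u=-U2^{-t}$ and every row is at most one. Hence every state at a free node, at a time below $D$ and with stored inputs in $[-U,1]$, belongs to $\mathbb X_T$.

We work on the event that no auxiliary scenario contains a jump. For any numbers of auxiliary scenarios, this event has probability at least $0.9$ if the jump probability is small enough. The choice of $\eta$ below does not depend on that probability.

**The invariant set.** A state at a node in (8) belongs to $\mathbb C^\infty$ exactly if some admissible input satisfies (1) and sends all successors into $\mathbb C^\infty$. Necessity is immediate. For sufficiency, the regular successor lies in $\mathbb X_T$, so continuing with $K$ satisfies all auxiliary constraints. Maximality of $\mathbb C^\infty$ then gives the claim.

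Let $t\in\{4\beta-4,4\beta-2\}$. By backward induction from the free node $(t,M+1)$, a state at $(t,s)$ with $s\ge1$ belongs to $\mathbb C^\infty$ exactly if, in each channel,
$$h_1+\Delta_s+\dots+\Delta_{s'}\le1 .$$
Here $s,\dots,s'$ is the maximal, possibly empty, run of labels of group $\beta$ that occur in $\mathbb S$. Indeed, the best input is $h_1+\Delta_s$ if label $s$ occurs. If it does not, the input $-U$ is allowed and satisfies the next condition.

Let $\tau$ be the length of the run starting at $s=1$. If $\tau\ge1$, constraint (2) at node $(t,0)$ is
$$u_t\le-\tau\quad(t=4\beta-4),\qquad u_t\le-\tau^2\quad(t=4\beta-2).$$
If $\tau=0$, it adds nothing to the input constraint. In both cases, the allowed input of least magnitude is $u_t^\circ=-\tau$ or $u_t^\circ=-\tau^2$, respectively. At odd $t<k^*-1$, both successors are free and $u_t^\circ=0$.

**The closed loop.** We also restrict to the event that the actual steps before $k^*$ are regular. For a small enough jump probability, the two events together have probability at least $0.9$. They are independent of $\mathbb S$.

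At a time $t\le k^*-2$, the only constraints in (3) besides the box and (2) have the form
$$u_{k^*-1}-u_{k^*}+\eta\phi_e\le0. \tag{9}$$
Here $u_{k^*}$ is a decision variable, or it equals $-U2^{-k^*}$ if (9) is the terminal constraint. If no constraint (9) is present, then $u_t=u_t^\circ$.

Otherwise, let $C$ bound all $|\phi_e|$ on the box, and modify the optimal sequence as follows. Replace $u_t$ by $u_t^\circ$. Move $u_{k^*-1}$ a fraction $4C\eta/U$ of the way to $-U$. If $u_{k^*}$ is a variable, move it the same fraction of the way to $0$.

The difference $u_{k^*-1}-u_{k^*}$ was at most $C\eta$ and is now at most $-C\eta$, so the new sequence is feasible. The last two changes cost $O(\eta)$. Optimality and Lemma 8(c) give
$$|u_t-u_t^\circ|^2\le u_t^2-(u_t^\circ)^2=O(\eta),$$
uniformly in the scenarios and the jump probability. Hence, at time $k^*$,
$$\phi_e=1-2(s-1-\tau)^2+O(\sqrt\eta).$$
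For small $\eta$, this is close to $1$ for the missing label $s=\tau+1$, which exists if $\tau<M$. It is negative for every other label.

At time $k^*-1$ the $\phi_e$ are already fixed. Constraint (2) holds for every admissible $u_{k^*-1}\le0$. The controller minimizes $\lambda_0u_{k^*-1}^2+\lambda_1u_{k^*}^2$ subject to some, possibly none, of the constraints (9). Therefore
$$-\eta\,\frac{\lambda_1}{\lambda_0+\lambda_1}\big(1+O(\sqrt\eta)\big)\le u_{k^*-1}\le0,\qquad\frac{\lambda_1}{\lambda_0+\lambda_1}\le\frac{w+1}{w+2}.$$

At time $k^*$, the input zero satisfies (1) and is optimal. For small $\eta$, the first missing label of each group then gives
$$y_{k^*+1}=1+u_{k^*-1}+\eta\phi_e>1.\qquad\square$$

## References

[1] M. Lorenzen, F. Dabbene, R. Tempo, F. Allgöwer. Stochastic MPC with offline uncertainty sampling. *Automatica* 81, 2017. arXiv:1606.06056.

[2] G. C. Calafiore, M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51, 2006.

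[3] G. Schildbach, L. Fagiano, C. Frei, M. Morari. The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations. *Automatica* 50, 2014.

[4] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, F. Dabbene. Chance-constrained sets approximation: a probabilistic scaling approach. *Automatica* 137, 2022.

[5] K. Margellos, M. Prandini, J. Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. *IEEE Trans. Automat. Control* 60, 2015.

[6] N. Kariotoglou, K. Margellos, J. Lygeros. On the computational complexity and generalization properties of multi-stage and recursive scenario programs. arXiv:1412.4203.

[7] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *Proc. COLT*, 2020.

[8] M. C. Campi, S. Garatti. Compression, generalization and learning. *J. Mach. Learn. Res.* 24, 2023.

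[9] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.

[10] A. Kupavskii, N. H. Mustafa, J. Pach. New lower bounds for ε-nets. *Proc. SoCG*, 2016.

[11] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *Proc. FOCS*, 2014.

[12] A. B. Hempel, P. J. Goulart, J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* 60, 2015.

[13] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47, 1993.
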